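# The breakdown value of the $L_1$ estimator in association models with arbitrary scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider loglinear models for two-way contingency tables in which each column has its own regression on the row scores, and each row has its own regression on the column scores. Only the cell entries may be contaminated. Suppose that one of the two regressions has a Chebyshev design, for instance a polynomial or a spline in a single arbitrary score. We prove that the $L_1$ estimator then withstands exactly as many outliers in the table as it does in the weaker of the two regressions. For general designs this is false. The proof shows that on a Chebyshev design every seminorm is a sum of absolute values of linear functions. We deduce the exact breakdown values in the row effects model and the row and column effects model with equally spaced scores. We also give conditions on the scores under which $L_1$ has maximal breakdown value in the linear-by-linear association model.

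## Keywords

$L_1$ regression, breakdown value, association models, Chebyshev systems, null space property.

## 1 Introduction

Consider an $(r,c)$ contingency table, $r,c\ge 2$, with positive counts $n_{ij}$ and expected frequencies $m_{ij}$. When the categories are ordered, departures from independence are usually described by means of row scores $u_i$ and column scores $v_j$ (Goodman 1979, Agresti 1983). Several standard models have the form

$$\log m_{ij}=\mathbf x_i\beta_j+\mathbf z_j\alpha_i. \tag{1}$$

Here $\mathbf x_i$ and $\mathbf z_j$ are the rows of two known matrices $X$ and $Z$ of full column rank, and $\beta_j$ and $\alpha_i$ are parameter vectors. The main cases are

- the *independence* model: $\mathbf x_i=1$ and $\mathbf z_j=1$;
- the *row effects* model: $\mathbf x_i=1$ and $\mathbf z_j=(1,v_j)$;
- the *row and column effects* model: $\mathbf x_i=(1,u_i)$ and $\mathbf z_j=(1,v_j)$.

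Adding higher powers of the scores gives polynomial association models. Each of these models can be fitted by applying the least absolute deviations ($L_1$) estimator to the values $\log n_{ij}$. Such fits are used to identify outlying cells (Kuhnt et al. 2014).

Hubert (1997) proved that under independence it takes $\min(\lceil r/2\rceil,\lceil c/2\rceil)$ outlying cells to make $L_1$ break down. She extended this formula to the uniform association model, apart from very small tables. Terbeck and Davies (1998) described the outlier patterns that $L_1$ can identify in the additive model.

The numbers $\lceil r/2\rceil$ and $\lceil c/2\rceil$ are those needed to break down the median of one column and of one row. So the whole table is exactly as robust as its weakest line. Does this remain true when each line carries a regression instead of a location parameter? This question does not seem to have been studied. General criteria for $L_1$ breakdown are available (He et al. 1990, Ellis and Morgenthaler 1992, Mizera and Müller 1999, Giloni and Padberg 2004), but for model (1) they leave a combinatorial problem over all sets of cells.

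The closest other results come from compressed sensing, because the tables (1) form the null space of a Kronecker product. Jokar and Mehrmann (2009) found the smallest support in such a null space. Duarte and Baraniuk (2012) bounded the restricted isometry constants of the product, which gives only sufficient conditions for recovery. Friedland et al. (2014) showed that the null space properties of the two factors suffice for a *sequence* of $L_1$ problems, solved one direction at a time. That procedure differs from the $L_1$ fit of the table.

Section 2 collects the facts on breakdown values that we need. Section 3 contains a representation of seminorms on Chebyshev designs, which is our main tool. In Section 4 we answer the question affirmatively when $X$ or $Z$ is such a design, and we show that this assumption cannot simply be omitted. Section 5 treats the linear-by-linear association model.

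## 2 Breakdown values for association models

We describe a linear model for $n$ observations by its space $E\ne\{0\}$ of fitted vectors. The breakdown value $\varepsilon_n^*$ of an estimator is the smallest fraction of the responses that must be replaced to make the fit unbounded (Donoho and Huber 1983). The design is never contaminated. When the $L_1$ solution is not unique, we take the least favorable one.

Let $U\subset\mathbb R^r$ and $V\subset\mathbb R^c$ be the column spaces of $X$ and $Z$. The space of model (1) is

$$W=W(U,V)=U\otimes\mathbb R^c+\mathbb R^r\otimes V .$$

Its elements are the sums of a table with columns in $U$ and a table with rows in $V$.

Let $\delta(E)$ be the smallest number of non-zero entries of a non-zero vector in $E$. The maximal breakdown value of regression equivariant estimators is $\lceil\delta(E)/2\rceil/n$ (Müller 1995, Mili and Coakley 1996). Since $\delta(W)=\min(\delta(U),\delta(V))$ by Jokar and Mehrmann (2009, Theorem 3.1), model (1) has

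$$\varepsilon^*_{max}=\frac1{rc}\left\lceil\frac{\min(\delta(U),\delta(V))}{2}\right\rceil. \tag{2}$$

For a set $M$ of observations with complement $\bar M$, write $\|f\|_M=\sum_{i\in M}|f_i|$. Let $\|f\|$ denote the full sum. Define $\rho_E(M)$ as the smallest $\rho\ge0$ such that

$$\|f\|_M\le\rho\,\|f\|_{\bar M}\quad\text{for all }f\in E,$$

with $\rho_E(M)=\infty$ if there is none. We call $M$ *safe* if $\rho_E(M)<1$. By compactness this means that $\|f\|_M<\|f\|_{\bar M}$ for all non-zero $f\in E$. Subsets of safe sets are safe. If $b(E)$ denotes the smallest size of an unsafe set, the $L_1$ estimator has

$$\varepsilon_n^*=b(E)/n. \tag{3}$$

This criterion is known (see the references in Section 1). We recall the argument because conventions on ties differ. Suppose $\rho=\rho_E(M)<1$, and let $\hat f$ be an $L_1$ fit to $y$. The inequality $\|y-\hat f\|\le\|y\|$ gives $\|\hat f\|_{\bar M}-\|\hat f\|_M\le2\|y\|_{\bar M}$. Hence

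$$\|\hat f\|\le 2\,\frac{1+\rho}{1-\rho}\,\|y\|_{\bar M}, \tag{4}$$

whatever the responses in $M$ are. Conversely, suppose $\|f\|_M\ge\|f\|_{\bar M}$ for a non-zero $f\in E$, and add $Tf_i$ to the responses in $M$. If a solution $\hat f$ stays bounded as $T\to\infty$, then $\hat f+Tf/2$ is also a solution for large $T$. So the estimator breaks down.

## 3 Seminorms on a Chebyshev design

Let $X$ have $n$ rows and full column rank $d+1$. We call $X$ a *Chebyshev design* if, possibly after reordering the rows and changing the sign of a column,

$$\det(\mathbf x_{i_0},\dots,\mathbf x_{i_d})\ge0\quad\text{for all }1\le i_0<\dots<i_d\le n. \tag{5}$$

In approximation theory this is called a weak Chebyshev system. The following designs are examples whenever they have full rank (see Karlin 1968, and de Boor 1976 for splines):

- polynomials, $\mathbf x_i=(1,u_i,\dots,u_i^d)$, for arbitrary and possibly tied scores;
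- splines in $u_i$, of any degree and with any knots;
- trigonometric polynomials in an angular score;
- $\mathbf x_i=(1,u_i,u_i')$, if the points $(u_i,u_i')$ lie on the boundary of a convex set.

**Theorem 1** *Let $X$ be a Chebyshev design and let $\nu$ be any seminorm on $\mathbb R^{d+1}$. Then there are vectors $\theta_1,\dots,\theta_n$ such that*

$$\nu(\mathbf x_i)=\sum_{k=1}^n|\mathbf x_i\theta_k|\quad\text{for }i=1,\dots,n. \tag{6}$$

For $d=1$ this follows from the classical fact that every normed plane embeds in $L_1$ (Herz 1963, Lindenstrauss 1964). In higher dimensions that fact fails, and we have not found Theorem 1 in the literature. Its conclusion is analogous to the sums of circuits property that Seymour (1981) studied for binary matroids. The proof borrows the exchange step of the Remez algorithm, and the idea of a polynomial oscillating between two bounds from Karlin (1963).

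**Proof:**

Put $w_i=\nu(\mathbf x_i)$, and let $U$ be the column space of $X$. Let $C$ be the convex cone generated by the vectors $|f|=(|f_1|,\dots,|f_n|)$ with $f\in U$. It is closed, since it is generated by a compact subset of the unit simplex. By Carathéodory's theorem, each of its elements is a sum of $n$ vectors $|f|$. So we must show that $w\in C$.

We will construct a path in $U$ along which each coordinate $g_i$ swings monotonically back and forth between $-w_i$ and $w_i$, all coordinates at the same rate. The total variation of this path belongs to $C$ and is asymptotically proportional to $w$.

*Step 1: reduction to positive determinants.* For $0<\epsilon<1$, all minors of the matrix $G_\epsilon=(\epsilon^{(i-j)^2})_{i,j\le n}$ are positive (Karlin 1968). By the Cauchy–Binet formula, $G_\epsilon X$ satisfies (5) with strict inequalities. Moreover $G_\epsilon X\to X$ as $\epsilon\to0$. If (6) holds for each $G_\epsilon X$, the corresponding vectors $\theta_k$ stay bounded as $\epsilon\to0$, because $X$ has full rank. A convergent subsequence then gives (6) for $X$.

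We may therefore assume that (5) is strict. We also assume $d\ge1$, since the case $d=0$ is trivial.

*Step 2: periodic extension.* Define $\mathbf x_i$ for all integers $i$ by $\mathbf x_{i+n}=(-1)^d\mathbf x_i$. Extend $w$ and the elements of $U$ accordingly, so that $w_{i+n}=w_i$ and $f_{i+n}=(-1)^df_i$. Replacing $(i_0,\dots,i_d)$ by $(i_1,\dots,i_d,i_0+n)$ leaves the determinant unchanged. Hence

$$\det(\mathbf x_{i_0},\dots,\mathbf x_{i_d})>0\quad\text{whenever }i_0<\dots<i_d<i_0+n. \tag{7}$$

If $i_0<\dots<i_{d+1}<i_0+n$, Cramer's rule gives a relation $\sum_k(-1)^k\lambda_k\mathbf x_{i_k}=0$ with all $\lambda_k>0$. For such indices and any $h\in U$ it follows that

$$(-1)^kh_{i_k}\ge0\text{ for all }k\quad\Longrightarrow\quad h_{i_k}=0\text{ for all }k. \tag{8}$$

A *reference* is a strictly increasing sequence of integers $(a_l)_{l\in\mathbb Z}$ with $a_{l+d}=a_l+n$. Given a reference, let $l(i)$ be the index with $a_{l(i)}\le i<a_{l(i)+1}$, and put

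$$f_i=(-1)^d\det(\mathbf x_{a_1},\dots,\mathbf x_{a_d},\mathbf x_i).$$

Then $f\in U$, it vanishes at every $a_l$, and

$$(-1)^{l(i)}f_i>0\quad\text{for all }i\text{ outside the reference}. \tag{9}$$

For $a_1<i<a_1+n$ this follows from (7), because $d-l(i)$ transpositions put the indices in increasing order. For the other $i$ it follows from $l(i+n)=l(i)+d$. Note that $f\neq0$, since $n>d$.

*Step 3: the exchange.* Let

$$B=\{g\in U:\ |g_i|\le w_i\text{ for all }i\}.$$

Start with $g=0$ and any reference, and repeat the following step.

Take $f$ as above, and let $t\ge0$ be the largest number for which $g'=g+tf$ lies in $B$. By (9) and the maximality of $t$, there are indices $l$ and $p$ with

$$a_l<p<a_{l+1}\quad\text{and}\quad(-1)^lg'_p=w_p.$$

Replace $g$ by $g'$, and replace $a_{l+kd}$ by $p+kn$ for all $k\in\mathbb Z$. The new sequence is again a reference.

Each step increases $a_1+\dots+a_d$ by at least one, even if $t=0$. Since $a_d<a_1+n$, every $a_l$ tends to infinity. In particular, all the $a_l$ have been moved after finitely many steps. As $f$ vanishes on the current reference, from then on we have

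$$(-1)^kg_{a_k}=w_{a_k}\quad\text{for all }k. \tag{10}$$

We discard the steps made before this moment.

We claim that in each remaining step the points passed over by $a_l$ also reach their bound:

$$(-1)^lg'_i=w_i\quad\text{for all }a_l\le i\le p. \tag{11}$$

This is already known for $i=a_l$ and $i=p$, so let $a_l<i<p$. Because $\nu$ is a seminorm, the Hahn–Banach theorem provides $g^*\in B$ with $(-1)^lg^*_i=w_i$. Consider $h=(-1)^l(g'-g^*)$ at the $d+2$ points

$$a_l<i<p<a_{l+1}<\dots<a_{l+d-1},$$

which are all smaller than $a_l+n$. (For $d=1$ only the first three occur.) We have $h_{a_l}\ge0$, $h_i\le0$ and $h_p\ge0$. By (10) we also have $(-1)^kh_{a_{l+k}}\ge0$. Now (8) gives $h_i=0$, which proves (11). By periodicity, (11) also holds with $l+kd$ and $p+kn$ in place of $l$ and $p$.

*Step 4: the total variation.* Fix $i\in\{1,\dots,n\}$. By (9), the coordinate $g_i$ can move only in the direction $(-1)^{l(i)}$. The index $l(i)$ changes only when some $a_l\le i$ is moved beyond $i$. It then drops from $l$ to $l-1$, and at that moment $g_i=(-1)^lw_i$ by (11).

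Between two consecutive drops, $g_i$ therefore runs monotonically from one end of $[-w_i,w_i]$ to the other. Let $N_i(T)$ be the number of drops during the first $T$ steps. Before the first drop and after the last one, $g_i$ travels at most $2w_i$. If $t_sf^{(s)}$ denotes the increment of $g$ in step $s$, we obtain

$$\Big|\sum_{s=1}^T|t_sf_i^{(s)}|-2w_iN_i(T)\Big|\le2w_i .$$

Since all $a_l$ tend to infinity, so does $N_1(T)$. Moreover $0\le l(i)-l(1)\le d$ at all times, so $|N_i(T)-N_1(T)|\le d$. Consequently

$$w=\lim_{T\to\infty}\frac1{2N_1(T)}\sum_{s=1}^T|t_sf^{(s)}|,$$

and this limit belongs to the closed cone $C$. $\square$

## 4 The $L_1$ estimator

Under independence, the absolute value of one corner of a rectangle of cells is at most the sum of the absolute values of the other three. This is the basis of Hubert's proof. Under model (1), four cells need not satisfy any relation. Theorem 1 allows us to recover such an inequality for four *blocks* of cells.

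**Theorem 2** *Assume that $X$ or $Z$ is a Chebyshev design. Then the $L_1$ estimator under model (1) has breakdown value*

$$\varepsilon^*_{rc}=\frac{\min(b(U),b(V))}{rc}. \tag{12}$$

*More precisely, let $I$ and $J$ be non-empty sets of rows and columns. The subtable $I\times J$ is safe for $W$ if and only if $I$ is safe for $U$ and $J$ is safe for $V$. In that case*

$$\rho_W(I\times J)=\max(\rho_U(I),\rho_V(J)). \tag{13}$$

**Proof:**

By symmetry we may assume that $X$ is a Chebyshev design. Put $\rho=\rho_U(I)$ and $\tau=\rho_V(J)$.

The space $W$ contains every table that has an element of $U$ in one column and zeros elsewhere. The same holds for an element of $V$ in one row. This shows that $\rho_W(I\times J)\ge\max(\rho,\tau)$ and that $b(W)\le\min(b(U),b(V))$.

Now suppose $\rho<1$ and $\tau<1$. We will prove that every $F\in W$ satisfies

$$\|F\|_{I\times J}\le\tau\|F\|_{I\times\bar J}+\rho\|F\|_{\bar I\times J}+\rho\tau\|F\|_{\bar I\times\bar J}. \tag{14}$$

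Define a seminorm on $\mathbb R^c$ by

$$Q(y)=\inf_{g\in V}\big(\|y-g\|_J+\tau\|y-g\|_{\bar J}\big).$$

It satisfies

$$\|y\|_J-\tau\|y\|_{\bar J}\ \le\ Q(y)\ \le\ \|y\|_J+\tau\|y\|_{\bar J}. \tag{15}$$

The upper bound is the choice $g=0$. The lower bound follows from the triangle inequality and $\|g\|_J\le\tau\|g\|_{\bar J}$.

By (1) there is a matrix $A$ such that the $i$th row $F_i$ of $F$ equals $\mathbf x_iA$ plus an element of $V$. Hence $Q(F_i)=\nu(\mathbf x_i)$ for the seminorm $\nu(\mathbf x)=Q(\mathbf xA)$. By Theorem 1, the vector $(Q(F_1),\dots,Q(F_r))$ is a sum of vectors $|f|$ with $f\in U$. Each of these satisfies $\|f\|_I\le\rho\|f\|_{\bar I}$, so

$$\sum_{i\in I}Q(F_i)\le\rho\sum_{i\in\bar I}Q(F_i).$$

Using the lower bound in (15) on the left and the upper bound on the right gives (14). This proves (13), and in particular $I\times J$ is safe.

Finally, let $M$ be a non-empty set of fewer than $\min(b(U),b(V))$ cells. Let $I$ and $J$ be the sets of rows and columns that meet $M$. Both have at most $|M|$ elements, so both are safe. Therefore $M\subset I\times J$ is safe, and (12) follows from (3). $\square$

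### Remarks

1. The theorem allows a whole subtable to be contaminated, which may contain far more than $b(W)$ cells. By (13), the constant in the bound (4) is then also that of the weaker regression.

2. The result extends to higher-way tables. Consider the sums of $m$ arrays, the $k$th of which has all its lines in direction $k$ in a non-zero space $U_k$. If all but at most one of the $U_k$ come from Chebyshev designs, breakdown requires exactly $\min_kb(U_k)$ cells. This follows by induction, taking for $V$ the model of the remaining $m-1$ variables.

3. In compressed sensing, a matrix with null space $E$ is said to have the null space property of order $k$ if $k<b(E)$. By Theorem 2 this property passes from two matrices with non-zero null spaces to their Kronecker product, provided that one of the null spaces comes from a Chebyshev design.

For the usual scores, formula (12) can be evaluated explicitly.

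**Theorem 3** *For the scores $u_i=i$ and $v_j=j$, the $L_1$ estimator has breakdown value*

$$\varepsilon^*_{rc}=\frac1{rc}\min\left(\left\lceil\frac r2\right\rceil,\left\lceil\frac c4\right\rceil\right)$$

*under the row effects model, and*

$$\varepsilon^*_{rc}=\frac1{rc}\left\lceil\frac{\min(r,c)}4\right\rceil$$

*under the row and column effects model.*

**Proof:**

The constants in $\mathbb R^n$ have $b=\lceil n/2\rceil$. By Theorem 2 it remains to show that simple regression on $1,\dots,n$ has $b=\lceil n/4\rceil$. The limiting fraction $1/4$ is familiar (cf. He et al. 1990, Ellis and Morgenthaler 1992), but we need the exact count. The case $n=2$ is trivial, so let $n\ge3$.

For an affine function $f$, the vector $|f|$ is a non-negative combination of the vectors $(|i-a|)_{i\le n}$ with $a\in\{1,\dots,n\}$. If $f$ has a zero in $[1,n]$, use the two integers next to that zero. Otherwise use $a=1$ and $a=n$. So it suffices to test these $n$ vectors, and by symmetry we may take $e=(n+1)/2-a\ge0$. Direct summation gives

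$$H=\frac12\sum_i|i-a|=\frac{n^2-1}8+\frac{e^2}2,\qquad \sum_i\Big(|i-a|-\frac n2\Big)_+=\begin{cases}e^2/2&n\text{ odd},\\ e^2/2-1/8&n\text{ even}.\end{cases}$$

Hence every set $M$ of $k$ points satisfies

$$\sum_{i\in M}|i-a|\le\frac{kn}2+\sum_i\Big(|i-a|-\frac n2\Big)_+=H+\frac12\Big(kn-\Big\lfloor\frac{n^2}4\Big\rfloor\Big). \tag{16}$$

If $k<n/4$, then $kn\le n(n-1)/4<\lfloor n^2/4\rfloor$, so $M$ is safe.

If $k=\lceil n/4\rceil$, take $a=\lceil n/2\rceil-k\ge1$. The points with $|i-a|>n/2$ are then exactly the last $k$. For this set (16) is an equality and its right side is at least $H$, so the set is unsafe. $\square$

We can compare these values with (2). Under the row effects model, $L_1$ is optimal whenever $c\ge2r-1$. Under the row and column effects model it is optimal only if $\min(r,c)$ is 2, 3 or 5. In large tables it then reaches about half of the maximal value.

### Remark

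Formula (12) can fail when neither design is a Chebyshev design, even with an intercept and only two scores per variable. Let $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(-1,-1)$. Give three rows the score pairs $0.98\,q\,e_k$ for $k=1,2,3$, and place $q$ rows at each of $0,e_1,e_2,e_3$. Do the same for the columns, and let $U=V$ consist of the affine functions of the scores.

An element of $U$ takes the values $t+0.98\,qA_k$, $t$ and $t+A_k$, where $A_1+A_2+A_3=0$. Put $S=|t|+\sum_k|t+A_k|$. Two of the $A_k$, say $A_1$ and $A_2$, have the same weak sign. Hence

$$\textstyle\sum_k|A_k|=|(t+A_1)+(t+A_2)-(t+A_3)-t|\le S.$$

Any $m$ rows therefore carry at most $(0.98\,q+3+m)S$, and the other rows carry at least $(q-m)S$. This gives $b(U)\ge q/100-3/2$.

Nevertheless $b(W)\le9$ for all large $q$. To see this, let $U_0\subset\mathbb R^7$ consist of the vectors $(A_1,A_2,A_3,t,t+A_1,t+A_2,t+A_3)$ with $\sum_k A_k=0$. It is the null space of the matrix $K$ defined by

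$$Ky=(y_1+y_4-y_5,\ \ y_2+y_4-y_6,\ \ y_3+y_4-y_7,\ \ y_5+y_6+y_7-3y_4).$$

Consider the table

$$\Phi=\left(\begin{array}{rrr|rrrr}7&-3&-9&0&9&0&0\\1&-9&9&0&0&-9&0\\1&3&0&0&0&0&0\\\hline-1&0&0&0&0&0&0\\0&0&-6&-3&0&0&0\\0&0&0&0&0&0&-9\\0&3&0&0&0&0&0\end{array}\right).$$

The rows of $K\Phi$ are $(6,-3,-3,3,9,0,0)$, $(0,-9,9,0,0,-9,9)$, the zero vector and $(3,3,-6,-3,0,0,-9)$. They all lie in $U_0$. Thus $K\Phi K^T=0$, which means that $\Phi\in W(U_0,U_0)$.

Multiply the first three rows and the first three columns of $\Phi$ by $0.98$. The upper left block then has absolute sum $42(0.98)^2>40.3$, while the rest has $28(0.98)+12<39.5$.

Summing the elements of $U$ over the seven groups of rows and dividing by $q$ gives the space $U_q$ of vectors $(t/q+0.98A_k;\ t;\ t+A_k)$. As $q\to\infty$, its natural basis converges to a basis of the rescaled $U_0$. For large $q$, some table in $W(U_q,U_q)$ therefore also has more than half of its absolute sum in the upper left block. Spreading each of its entries evenly over the corresponding block of cells gives an element of $W$. Hence the nine cells in the three remote rows and columns form an unsafe set.

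## 5 The linear-by-linear association model

For non-constant score vectors $u$ and $v$, the linear-by-linear association model is

$$\log m_{ij}=\alpha_i+\beta_j+\gamma u_iv_j, \tag{17}$$

with scalar parameters. Denote its space by $L$. It contains the independence model, so no regression equivariant estimator has a breakdown value above $b_0/rc$, where

$$b_0=\lceil\min(r,c)/2\rceil .$$

Hubert (1997) treated equally spaced scores, and expected that general scores would have to be restricted in order to exclude leverage points. The next theorem shows that rather weak restrictions suffice.

Let $b_u$ and $b_v$ be the values of $b$ for simple regression on $u$ and on $v$. Define the *spread* of $u$ as

$$s_u=\frac{\sum_i|u_i-\operatorname{med}(u)|}{\max_iu_i-\min_iu_i}\ \ge1,$$

and define $s_v$ in the same way.

**Theorem 4** *Under model (17) with non-constant scores, the $L_1$ estimator satisfies*

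$$b(L)\ge\min\left(b_0,\ \max\left(b_u,\ b_v,\ \left\lceil\tfrac12(s_u-1)(s_v-1)\right\rceil\right)\right). \tag{18}$$

*In particular, it attains the maximal breakdown value $b_0/rc$ if $\max(b_u,b_v)\ge b_0$ or if $(s_u-1)(s_v-1)\ge\min(r,c)$.*

**Proof:**

Model (17) is a submodel of the row effects model. Theorem 2 therefore gives $b(L)\ge\min(\lceil r/2\rceil,b_v)\ge\min(b_0,b_v)$. By symmetry, $b(L)\ge\min(b_0,b_u)$.

Put $\sigma=(s_u-1)(s_v-1)$. We may assume $\sigma>1$, since otherwise the remaining bound is trivial. Let $\lambda=\min(\sigma,r-\frac12,c-\frac12)>1$. We will show that

$$\lambda|F_{ij}|\le\|F\|\quad\text{for all }F\in L\text{ and all cells }(i,j). \tag{19}$$

Every set of fewer than $\lambda/2$ cells is then safe. Hence $b(L)\ge\lceil\lambda/2\rceil=\min(b_0,\lceil\sigma/2\rceil)$, as required.

The ordering of the categories plays no role, so it suffices to treat the cell $(1,1)$. Invertible affine changes of the scores leave $L$, $s_u$ and $s_v$ unchanged. We may thus assume that both score vectors have range one and that $u_1=v_1=0$.

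Let $\tilde u$ be the mean of $u_2,\dots,u_r$. For $i\ge2$, put $\xi_i=-1$ on the lower half of these scores, $\xi_i=1$ on the upper half, and $\xi_i=0$ at the middle one if $r-1$ is odd. Then

$$|\tilde u|\le1,\qquad\sum_{i\ge2}\xi_i=0,\qquad D_u=\sum_{i\ge2}\xi_iu_i=\min_t\sum_{i\ge2}|u_i-t|\ \ge\ s_u-1 .$$

The last inequality holds because a minimizing $t$ is within distance one of $u_1$. Define $\tilde v$, $\eta_j$ and $D_v$ in the same way for the columns. For $i,j\ge2$ set

$$h_{11}=1,\qquad h_{1j}=\frac{\lambda-1}{c-1},\qquad h_{i1}=\frac{\lambda-1}{r-1},$$

$$h_{ij}=-\frac{\lambda-1}{(r-1)(c-1)}+\frac{(\lambda-1)\tilde u\tilde v}{D_uD_v}\,\xi_i\eta_j .$$

The first row and the first column of $h$ sum to $\lambda$, and all other rows and columns sum to zero. Also $\sum_{i,j}h_{ij}u_iv_j=0$. It follows that $\sum_{i,j}h_{ij}F_{ij}=\lambda F_{11}$ for every $F\in L$.

It remains to check that all $|h_{ij}|\le1$. This is clear in the first row and column. Since $\lambda\le\min(r,c)-\frac12$, we have $\lambda(\lambda-1)\le(r-1)(c-1)$. So for $i,j\ge2$ the first term of $h_{ij}$ is at most $1/\lambda$ in absolute value. The second term is at most $(\lambda-1)/\sigma\le1-1/\lambda$ in absolute value. This proves (19). $\square$

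### Remarks

1. One good score vector is enough. If $v_j=j$ and $c\ge2r-1$, then $b_v=\lceil c/4\rceil\ge b_0$. The $L_1$ estimator then has maximal breakdown value for all row scores, however extreme they are.

2. When tied scores are allowed, the bound in terms of $b_v$ is exact in the worst case. For $u=(0,\dots,0,1)$, the space $L$ contains every table whose last row is affine in $v$ and whose other rows vanish. Then $b(L)\le b_v$. For fixed $v$, the minimum of $b(L)$ over all non-constant $u$ therefore equals $\min(b_0,b_v)$.

3. The bound in terms of the spreads is asymptotically sharp when both spreads are large, again allowing ties. If the scores take only the values 0 and 1, then $s_u$ and $s_v$ are the sizes of the smaller group of rows and of columns. The indicator of the corresponding block lies in $L$, so $b(L)\le\lceil s_us_v/2\rceil$. Thus $(s_u-1)(s_v-1)\ge\min(r,c)$ always guarantees the value $b_0/rc$, whereas 0–1 scores with $s_us_v\le\min(r,c)-2$ do not reach it.

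## References

Agresti, A. (1983), A survey of strategies for modeling cross-classifications having ordinal variables, *J. Amer. Statist. Assoc.* **78**, 184-198.

de Boor, C. (1976), Total positivity of the spline collocation matrix, *Indiana Univ. Math. J.* **25**, 541-551.

Donoho, D.L., and Huber, P.J. (1983), The notion of breakdown point, in: P. Bickel, K. Doksum, and J.L. Hodges, Jr., eds., *A Festschrift for Erich Lehmann*, (Wadsworth, California).

Duarte, M.F., and Baraniuk, R.G. (2012), Kronecker compressive sensing, *IEEE Trans. Image Process.* **21**, 494-504.

Ellis, S.P., and Morgenthaler, S. (1992), Leverage and breakdown in $L_1$ regression, *J. Amer. Statist. Assoc.* **87**, 143-148.

Friedland, S., Li, Q., and Schonfeld, D. (2014), Compressive sensing of sparse tensors, *IEEE Trans. Image Process.* **23**, 4438-4447.

Giloni, A., and Padberg, M. (2004), The finite sample breakdown point of $\ell_1$-regression, *SIAM J. Optim.* **14**, 1028-1042.

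Goodman, L.A. (1979), Simple models for the analysis of association in cross-classifications having ordered categories, *J. Amer. Statist. Assoc.* **74**, 537-552.

He, X., Jurečková, J., Koenker, R., and Portnoy, S. (1990), Tail behavior of regression estimators and their breakdown points, *Econometrica* **58**, 1195-1214.

Herz, C.S. (1963), A class of negative-definite functions, *Proc. Amer. Math. Soc.* **14**, 670-676.

Hubert, M. (1997), The breakdown value of the $L_1$ estimator in contingency tables, *Statist. Probab. Lett.* **33**, 419-425.

Jokar, S., and Mehrmann, V. (2009), Sparse representation of solutions of Kronecker product systems, arXiv:0902.4587.

Karlin, S. (1963), Representation theorems for positive functions, *J. Math. Mech.* **12**, 599-617.

Karlin, S. (1968), *Total Positivity*, (Stanford University Press, Stanford).

Kuhnt, S., Rapallo, F., and Rehage, A. (2014), Outlier detection in contingency tables based on minimal patterns, *Statist. Comput.* **24**, 481-491.

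Lindenstrauss, J. (1964), On the extension of operators with a finite-dimensional range, *Illinois J. Math.* **8**, 488-499.

Mili, L., and Coakley, C.W. (1996), Robust estimation in structured linear regression, *Ann. Statist.* **24**, 2593-2607.

Mizera, I., and Müller, C.H. (1999), Breakdown points and variation exponents of robust M-estimators in linear models, *Ann. Statist.* **27**, 1164-1177.

Müller, C.H. (1995), Breakdown points for designed experiments, *J. Statist. Plann. Inference* **45**, 413-427.

Seymour, P.D. (1981), Matroids and multicommodity flows, *European J. Combin.* **2**, 257-290.

Terbeck, W., and Davies, P.L. (1998), Interactions and outliers in the two-way analysis of variance, *Ann. Statist.* **26**, 1279-1305.
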